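# Hybrid Transfer Reinforcement Learning: Optimal Adaptation to an Unknown Dynamics Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from a simulator or an outdated system can speed up reinforcement learning (RL) in a target environment. The main tabular guarantees require a description of the dynamics shift as input, and impossibility results for bandits suggest that this is unavoidable. We show that no such input is needed. Given only the source data, one algorithm attains regret $\widetilde O(\sqrt{\min\{C(k+1),SA\}K})$ over $K$ episodes, up to horizon factors and a lower-order term. Here $SA$ is the number of state-action pairs, $k$ is the effective number of shifted pairs, and $C\le SA$ is the coverability of the target. For every $k\ge1$, this matches the minimax rate of a learner who knows the sizes of all the shifts. The shift may be arbitrary, and no separation or reachability is assumed. We also show that certifying an $\varepsilon$-optimal policy adds $\sqrt{C\cdot SA}/\varepsilon^2$ episodes to leading order, which is optimal for large state spaces.

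## 1 Introduction

Interaction with a real system is often the most expensive part of RL, while data from a related system are often plentiful. The difficulty is that the two systems have different dynamics, and the learner rarely knows where or by how much.

Qu et al. (2024) formalized this problem as hybrid transfer RL (HTRL). They proved that source data do not help in the worst case. They also obtained a gain when every nonzero shift exceeds a known margin and every state-action pair has a known reachability. Wu et al. (2026) replaced these conditions with known upper bounds on the shift. Drawing on a bandit impossibility theorem of Cheung and Lyu (2024), they argued that some such knowledge is necessary. Yet the shift is a property of the target, which has not been explored. This leads to the question:

> *Can a learner who knows nothing about the shift benefit from source data as much as a learner who knows how large the shift is?*

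For regret, the answer is yes. For certified policy identification, ignorance has a price, which can be far below the cost of learning from scratch.

**Contributions.** The rates below omit powers of the horizon, logarithms and lower-order terms.

- We give an algorithm, HyARL, with regret $\sqrt{\min\{C(k^\star+1),SA\}K}$ for every source and target (Theorem 3). The number $k^\star$ counts the pairs whose shift is large enough to matter. The algorithm knows neither $k^\star$ nor $C$. When both are small, the leading term has no polynomial dependence on the number of states.
- We show that this rate is minimax for every $k^\star\ge1$, even for a learner who knows the source kernel and the sizes of the shifts (Theorem 1). In particular, the dependence on $C$ is necessary.
- We give a stopping algorithm that is correct on every target. When $k$ pairs shift, it uses $\min\{\sqrt{C\cdot SA}+Ck,\,SA\}/\varepsilon^2$ episodes (Theorem 4). This is optimal when $S\ge CA$ (Theorem 2).

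The main tool is a test that detects $k$ harmful errors with $C\sqrt k/\varepsilon^2$ episodes, although correcting them takes $Ck/\varepsilon^2$. The test concentrates its samples on randomly chosen parts of the state-action space.

Our results are statistical. The algorithm searches over policies and does not run in polynomial time. Its horizon factors and lower-order terms are not optimized.

### 1.1 Related work

**Transfer RL with dynamics shifts.** Qu et al. (2024) and Wu et al. (2026) are the closest works. The latter also give a model-selection variant for unknown bias. Their main gap-free bound depends on the largest bias, so a single badly modeled pair returns it to $\sqrt{SAK}$. Feng et al. (2019) assume a generative model and a known shift radius. Jiang (2018) studies simulators that are wrong on few pairs and shows that sparsity alone is insufficient. Our results identify coverability as the parameter that decides how much sparsity helps. Wagenmaker et al. (2024) treat low-rank models, and Zhang and Sinclair (2026) treat linear mixture models.

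**Adaptation and model selection.** Adapting to an unknown complexity usually increases regret polynomially (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Foster et al. (2019) perform model selection using the fact that a residual can be estimated faster than it can be learned. Kong et al. (2020) use this fact to estimate optimal values. Our algorithm rests on the same principle.

**Exploration and testing tools.** Coverability is due to Xie et al. (2023). Our exploration step follows Ménard et al. (2021). Multiplicative model estimates and policy elimination appear in Qiao et al. (2022). Our repair step is a form of soft thresholding (Donoho and Johnstone, 1994). Our test combines quadratic signal detection (Ingster and Suslina, 2003) with precision sampling (Andoni et al., 2011). The new ingredient is a decomposition of the occupancy measures that makes these tools adapt to every shift at once.

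**Notation.** We write $x=(s,a)$ for a state-action pair and $pU(x)=\mathbb E_{s'\sim p(\cdot\mid x)}U(s')$. For functions of $(h,x)$, let $\langle d,f\rangle=\sum_{h,x}d_h(x)f_h(x)$. For a failure probability $\delta\le1/2$, set $\iota=\lceil c_0\log(SAHK/\delta)\rceil$, where $c_0$ is a large absolute constant. For policy identification, $K$ is replaced by $\lceil1/\varepsilon\rceil$ in this definition. The notation $\widetilde O$ hides powers of $\iota$.

## 2 Hybrid Transfer RL

**Background: Markov decision process (MDP).** An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$, kernels $p_h$ and a fixed initial state $s_1$. A random initial state can be modeled by one extra step. Rewards $r_h(x)\in[0,1/H]$ are known, so values lie in $[0,1]$. For rewards in $[0,1]$, multiply all values by $H$.

In the target, $V^\pi$ is the value of policy $\pi$ and $V^\star$ is the optimal value. We write $\mathrm{gap}(\pi)=V^\star-V^\pi$. The probability that $\pi$ visits $x$ at step $h$ is $d_h^\pi(x)$.

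**Definition 1 (Coverability; Xie et al., 2023).** The coverability of the target is
$$C=\max_h\sum_x\max_\pi d_h^\pi(x).$$

Every MDP has $A\le C\le SA$, and $C$ is often much smaller than $SA$. If all transitions have density at most $\kappa$ with respect to one distribution, then $C\le\kappa A$. If the state has a controlled part with $S_c$ values and a part that evolves autonomously, then $C\le S_cA$.

### 2.1 Hybrid Transfer RL

The learner runs episodes in the target, whose kernels $p_h$ are unknown. For each $(h,x)$ it also holds $n_h^{\rm src}(x)\ge0$ draws from a source kernel $p_h^{\rm src}(\cdot\mid x)$. These counts are fixed and all draws are independent. A known simulator corresponds to infinite counts. Data from a time-homogeneous source can be split into $H$ parts. **We assume no relation between $p^{\rm src}$ and $p$.**

**Goal.** We consider two objectives. The first is to minimize $\mathrm{Reg}(K)=\sum_{t\le K}\mathrm{gap}(\pi_t)$. The second is to be *$(\varepsilon,\delta)$-correct*: for every source and target, the learner must stop and return a policy of gap at most $\varepsilon$ with probability at least $1-\delta$.

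**Benchmarking with standard online RL.** Without source data, the optimal rates are $\sqrt{SAK}$ and $SA/\varepsilon^2$, up to horizon factors and logarithms (Azar et al., 2017; Ménard et al., 2021).

## 3 Minimax Lower Bounds for HTRL

In this section, assume $2A\le C\le SA/6$ and $H\ge2\log_2C+4$. The learner knows the source kernel exactly. The proofs are in Appendix A.

**Theorem 1 (Known shift sizes).** *Let $k\ge1$ and $K\ge SA$. There are a source and a family of targets of coverability at most $C$ with the following properties. Each target differs from the source on at most $k$ pairs, by at most $\sqrt{Ck/K}$ in total variation. Every algorithm, on some target in the family, has*
$$\mathbb E\,\mathrm{Reg}(K)=\Omega\Big(\sqrt{\min\{Ck,SA\}K}\Big).$$

**Theorem 2 (Certification).** *Let $k\ge0$ and $\varepsilon\le c/\sqrt S$, where $c$ is a small absolute constant. Consider an $(\varepsilon,0.01)$-correct algorithm. Suppose it stops within $n$ episodes with probability at least $0.99$ whenever the target has coverability at most $C$ and differs from the source on at most $k$ pairs. Then*
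$$n=\Omega\left(\frac{\min\{S,\sqrt{C\cdot SA}\}+\min\{Ck,SA\}}{\varepsilon^2}\right).$$

Taking $k=SA$ in Theorem 1 shows that small coverability alone does not improve on $\sqrt{SAK}$. Any gain must come from the source data. The first term in Theorem 2 is paid even when the source is exactly right.

**Comparisons to prior lower bounds.** Theorem 1 adapts the argument of Auer et al. (2002), and it interpolates between two known obstacles. In the construction of Qu et al. (2024), $C=O(A)$ and about $S$ pairs shift. In a bandit, $C$ is the number of arms and one shifted arm suffices. In both cases, $Ck$ is of the order of the number of pairs. Theorem 2 adds a testing lower bound that holds under adaptive sampling.

## 4 HTRL with Unknown Shift

### 4.1 The effective number of shifted pairs

Define the *discrepancy* of a pair by
$$\Delta_h(x)=\min\Big\{1,\ \mathrm{TV}\big(p_h^{\rm src}(\cdot\mid x),p_h(\cdot\mid x)\big)+\iota\big/\sqrt{n_h^{\rm src}(x)}\Big\}.$$
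It accounts for both shift and missing data. Let $k_\alpha=\max_h|\{x:\Delta_h(x)>\alpha\}|$.

**Definition 2 (Effective number of shifted pairs).** $k^\star$ is the largest integer $k\ge0$ such that, at some step, at least $k$ pairs have discrepancy above $\sqrt{Ck/K}$.

These quantities appear only in the analysis.

### 4.2 Algorithm design: HyARL

The algorithm works through accuracy levels $\ell=0,1,\dots$, with parameters
$$\varepsilon_\ell=2^{-\ell},\qquad \eta_\ell=\frac{\varepsilon_\ell}{400H\iota^3},\qquad \Gamma_\ell=\frac{K\eta_\ell^2}{H}.$$
Each Bellman backup starts from the source data. The algorithm then audits the backup in the target and repairs it where necessary.

**Algorithm 1: Hybrid audited-transfer RL (HyARL).**

1. Split the source draws for each $(h,x)$ evenly into $\iota$ folds. Let $\Pi_0$ contain all deterministic Markov policies.
2. For $\ell=0,\dots,\lceil\log_2K\rceil$:
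   - Run Step 1 on $\Pi_\ell$, and build the level-$\ell$ audits by Step 2.
   - Set $U_{H+1}=0$. For $h=H,\dots,1$:
     - Let $f(x)$ be the mean of $U_{h+1}$ over fold $\ell$ of the draws for $(h,x)$, or $0$ if that fold is empty.
     - Update $f$ by Algorithm 2 for every scheduled step-$h$ audit of every level $i\le\ell$.
     - Set $Q_h=r_h+f$, $U_h(s)=\max_aQ_h(s,a)$ and $g_h(s,a)=U_h(s)-Q_h(s,a)$.
   - Let $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\langle q^\pi,g\rangle\le\varepsilon_\ell/10\}$, using the estimates $q^\pi$ from level $\ell$. If this set is empty, let $\Pi_{\ell+1}=\Pi_\ell$.
3. Play any remaining policy. Halt as soon as $K$ episodes have been used.

Throughout, $e_h=f-p_hU_{h+1}$ denotes the error of the backup at step $h$.

**Step 1: Coarse occupancy estimation.** Start with fresh visit counts $N_h(x)$ and empirical kernels $\hat p_h$. Put
$$\underline p_h(s'\mid x)=\frac{\big(\hat p_h(s'\mid x)-3H\iota/N_h(x)\big)_+}{1+1/(4H)},\qquad w_h(x)=\min\Big\{1,\frac{8HS\iota}{N_h(x)}\Big\}.$$
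Unvisited pairs have $\underline p=0$ and $w=1$. Let $q^\pi$ be the occupancy of $\pi$ under the substochastic kernel $\underline p$. In each episode, play the $\pi\in\Pi_\ell$ that maximizes $\langle q^\pi,w\rangle$. Stop when this maximum is at most $\varepsilon_\ell/(1200H)$.

The three lemmas in this section hold on one event of probability at least $1-\delta$, defined in Appendix B.1.

**Lemma 1 (Coarse occupancies).** *Step 1 uses $\widetilde O(H^3S^2A/\varepsilon_\ell)$ episodes. For every $\pi\in\Pi_\ell$ and every $[0,1]$-valued $\phi$,*
$$q^\pi\le d^\pi\qquad\text{and}\qquad\langle d^\pi,\phi\rangle\le3\langle q^\pi,\phi\rangle+\varepsilon_\ell/400 .$$

**Step 2: Blocks and audits.** Fix a step $h$ and a scale $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau>\eta_\ell/(2SA)$. Consider the sets
$$L_\tau(\pi)=\{x:q_h^\pi(x)\ge\tau\},\qquad\pi\in\Pi_\ell .$$
Cover their union greedily, each time choosing the set with the most uncovered pairs. The newly covered pairs form a *block*, and the chosen policy is its *guide*.

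For each $b\in\{1,2,4,\dots,1/\tau\}$, the blocks whose size lies in $(b/2,b]$ form a *group*. Write $G$ for the union of these blocks and $M$ for their number. Empty groups are ignored.

For each group and each $j\in\{1,2,4,\dots,b\}$, define an *audit* with magnitude and size
$$u=\frac{\eta_\ell}{\tau j},\qquad D=\tau|G|j .$$
The audit is *satisfied* if fewer than $j$ pairs of $G$ have $|e_h(x)|\ge u$. It is *scheduled* if $u\le1$ and $D\le\Gamma_\ell$.

**Lemma 2 (Audits control the error).** *If all level-$\ell$ audits, scheduled or not, are satisfied, then $\langle d^\pi,|e|\rangle\le\varepsilon_\ell/40$ for every $\pi\in\Pi_\ell$.*

**Step 3: Audit and repair.** A *round* on a block plays its guide until every pair of the block has been visited at step $h$. For each pair, the round records $U_{h+1}$ at the first successor observed. Every operation below uses fresh rounds.

**Algorithm 2: Repair for one audit.** For $N=1,2,4,\dots$:

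1. Take $N$ rounds on every block. For each $x\in G$, project $f(x)$ onto the interval of radius $\sqrt{\iota/(2N)}$ around the sample mean.
2. If $N>2\iota/u^2$, return.
3. Run $20\iota$ independent trials. If fewer than one third raise an alarm, return.

A *trial* processes each block $B$ as follows.

- **Choose a precision.** Draw $t_B$ uniformly from $\{\frac{j}{2M},\frac{2j}{2M},\dots,\frac j2\}$.
- **Screen.** Form two independent estimates $\hat e,\hat e'$ of $e_h$ on $B$. Each is $f$ minus a sample mean over $n_B=\lceil12\iota\sqrt b/(t_Bu^2)\rceil$ rounds. Flag $B$ if $\sum_{x\in B}\hat e(x)\hat e'(x)\ge t_Bu^2/2$.
- **Inspect.** If $B$ is flagged, estimate $e_h$ on $B$ from $\lceil8\iota/u^2\rceil$ rounds. Raise an alarm if at least $t_B$ of these estimates have absolute value at least $3u/4$.

A trial also stops and raises an alarm if it would exceed $MN$ rounds.

**Lemma 3 (Cost of an audit).** *Algorithm 2 never increases $|e_h(x)|$ at any pair, and it returns with its audit satisfied. With $\eta$ the parameter of the audit's level, for every $\alpha\ge0$ it uses at most*
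$$\widetilde O\left(\frac{SA}{\eta}+\frac1{\eta^2}\min\Big\{D,\ \sqrt{CD}+Ck_\alpha+\frac{D\alpha^2}{\eta^2}\Big\}\right)$$
*episodes.*

### 4.3 Theoretical guarantees: regret and sample complexity

**Theorem 3 (Adaptation to every shift).** *For every source and target, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)=\widetilde O\Big(\sqrt{H^3\min\{C(k^\star+1),\,SA\}\,K}+H^3S^2A\Big).$$

Ignoring horizon factors and logarithms, the leading term behaves as follows.

- **Sparse shift.** If the simulator is wrong on $k$ unknown pairs per step, by any amounts, it is at most $\sqrt{C(k+1)K}$.
- **General shift.** Definition 2 gives $k^\star\le\max\{k_\alpha,K\alpha^2/C\}$. So it is at most $\min_\alpha\{\sqrt{C(k_\alpha+1)K}+\alpha K\}$.
- **Useless source.** It never exceeds $\sqrt{SAK}$.

Suppose $k^\star\ge1$. Then at least $k^\star$ pairs have discrepancy above $\sqrt{Ck^\star/K}$. The sorted discrepancies therefore dominate those of the hard targets in Theorem 1 with $k=k^\star$. In the parameter range of that theorem, *knowing the entire sorted list of discrepancies does not improve the minimax rate*.

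The reason is a balance between detection and learning. Accuracy $\varepsilon$ is only needed when $k\lesssim K\varepsilon^2/C$, because for larger $k$ the optimal regret already exceeds $K\varepsilon$. Detecting such a shift takes about $C\sqrt k/\varepsilon^2$ episodes, each with regret $\varepsilon$. The total is about $\sqrt{CK}$ at most, at every accuracy.

For certification, run only level $0$, with $\varepsilon_0=\varepsilon$, $\eta_0=\varepsilon/(400H\iota^3)$ and $\Gamma_0=SA$. Return a policy that is greedy for $Q$.

**Theorem 4 (Certified transfer).** *For $\varepsilon\in(0,1]$, this algorithm is $(\varepsilon,\delta)$-correct. With probability at least $1-\delta$, simultaneously for all $\alpha\ge0$, its number of episodes is*
$$\widetilde O\left(\frac{H^3}{\varepsilon^2}\min\Big\{SA,\ \sqrt{C\cdot SA}+Ck_\alpha+SA\,\frac{H^2\alpha^2}{\varepsilon^2}\Big\}+\frac{H^3S^2A}{\varepsilon}\right).$$

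At $\alpha=0$, the leading term matches Theorem 2 when $S\ge CA$, up to horizon factors and logarithms.

**Connections with separable shift.** In the bound of Qu et al. (2024), the coefficient of $\varepsilon^{-2}$ scales with the number of shifted pairs alone. Theorem 2 shows that this is impossible without a promise such as separation. Theorem 4 needs no promise, and its output remains valid however wrong the source is.

## 5 Conclusion

In tabular HTRL, the minimax regret for known shift sizes can be attained with no knowledge of the shift, up to horizon factors, logarithms and a lower-order term. Source data improve the worst-case rate precisely when the product of coverability and the effective number of shifted pairs is small compared with $SA$. Certification adds a term of order $\sqrt{C\cdot SA}/\varepsilon^2$. Polynomial running time, sharp horizon factors and the optimal lower-order term remain open.

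## A Proofs of the Minimax Lower Bounds

### A.1 Preliminaries and notations

Let $m=\lfloor C/A\rfloor$, so that $2\le m\le S/6$. A *selector* is a deterministic binary tree with $m$ leaves at depth $L=\lceil\log_2m\rceil$. It has at most $m$ nodes per layer and at most $3m$ nodes in total. Extra actions copy the first action.

In both constructions, the pair played at step $L+2$ is an *arm*. An arm leads to an absorbing good state with its *success probability*, and to an absorbing bad state otherwise. Only the good state gives reward, $1/H$ per step. Thus a policy's value is its success probability times $\kappa=(H-L-2)/H\in[1/2,1]$. Unused states are unreachable.

### A.2 Proof of Theorem 1

Let $d=\min\{k,\lfloor S/(6m)\rfloor\}$. The initial state leads uniformly to one of $d$ selectors. Each selector has $J=mA$ arms, one per leaf and action. This uses at most $S$ states and has coverability at most $C$. Also,
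$$\min\{Ck,SA\}/12\le dJ\le\min\{Ck,SA\}.$$

In the source, all arms have success probability $1/2$. In the target, one uniformly random arm in each selector has success probability $1/2+\gamma$, where $\gamma\le1/4$.

Consider any policy chosen after at most $n\le dJ/(32\gamma^2)$ episodes. Fix one selector and the special arms of all the others. Let $\mathbb E_a$ refer to the target in which arm $a$ of this selector is special, and $\mathbb E_0$ to the target in which none is. Let $N_a$ count the plays of $a$. Let $Z_a$ be the probability that the chosen policy plays $a$, given that it enters this selector.

We have $\mathrm{kl}(\frac12,\frac12+\gamma)\le4\gamma^2$. The KL chain rule and Pinsker's inequality give
$$\mathbb E_aZ_a\le\mathbb E_0Z_a+\sqrt{2\gamma^2\,\mathbb E_0N_a}.$$
Moreover, $\sum_aZ_a=1$ and $\sum_a\mathbb E_0N_a\le n/d$. Since $J\ge4$,
$$\frac1J\sum_a\mathbb E_aZ_a\le\frac1J+\sqrt{\frac{2\gamma^2n}{dJ}}\le\frac12 .$$
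Averaging over selectors and targets gives
$$\mathbb E\,\mathrm{gap}\ge\kappa\gamma/2\ge\gamma/4. \tag{1}$$
Take $n=K$ and $\gamma=\sqrt{dJ/(32K)}$, which is at most both $1/4$ and $\sqrt{Ck/K}$. Summing (1) over episodes proves the theorem. ∎

### A.3 Proof of Theorem 2

**The learning term.** For $k\ge1$, use the preceding construction with $\gamma=8\varepsilon$. Truncate the algorithm at $n$ episodes. Its expected gap is at most $\varepsilon+0.02\gamma<\gamma/4$. By (1), $n>dJ/(32\gamma^2)$.

**The certification term.** Let the initial state be the root of one selector. Each leaf leads uniformly into its own *room* of $d=\lfloor S/(4m)\rfloor$ states, where all actions are arms. This uses at most $S$ states and has coverability at most $C$.

Set $\gamma=160\varepsilon$. In the source, the arms of one *safe* room have success probability $1/2+\gamma/20$, and all other arms have $1/2$. Let $P_0$ be the law when the target equals the source. Put
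$$\bar N=\left\lfloor\frac{\min\{1,A/\sqrt d\}}{100\gamma^2}\right\rfloor .$$
The assumption on $\varepsilon$ ensures $\bar N\ge6\log(100d)$. Suppose, for a contradiction, that $n\le(m-1)d\bar N/200$.

Choose an unsafe room whose expected number of visits in the first $n$ episodes is at most $n/(m-1)$ under $P_0$. Let $\mathcal E$ be the event that all three of the following hold:

- The algorithm stops within $n$ episodes.
- It visits no state of the chosen room more than $\bar N$ times.
- Its output enters the safe room with probability above $1/2$.

By Markov's inequality, the chosen room receives at most $d\bar N/2$ visits with probability at least $0.99$. By a Chernoff bound, that many visits give no state more than $\bar N$, except with probability $de^{-\bar N/6}\le0.01$. Together with correctness and the stopping assumption, this gives $P_0(\mathcal E)\ge0.96$.

**A mixture of targets.** In the chosen room, leave the first action of each state unchanged. Give every other arm $x$ success probability $1/2+\gamma\theta_x$. The $\theta_x$ are independent, equal to $+1$ and to $-1$ with probability $1/(2A)$ each, and equal to $0$ otherwise. Let $P_1$ be the resulting mixture law.

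The fraction of states with a $+1$ arm has mean at least $1-e^{-1/4}\ge0.22$. It is therefore at least $0.1$ with probability at least $0.13$. For such a target, the optimal success probability is at least $1/2+\gamma/10$, so every output in $\mathcal E$ has gap above $\varepsilon$. Hence $P_1(\mathcal E)\le0.88$.

**Bounding the information.** Stop the experiment after $n$ episodes, or just before any state of the chosen room is played for the $(\bar N+1)$-th time. Encode outcomes as signs $\sigma$. For each perturbed arm, let $L_x^\pm=\prod(1\pm2\gamma\sigma)$ over its plays, and set
$$X_x=\frac{L_x^++L_x^-}{2},\qquad Y_x=\frac{L_x^+-L_x^-}{2}.$$
Then $dP_1/dP_0=\prod_x\big(1+(X_x-1)/A\big)$.

Under $P_0$, both $X_x$ and $Y_x$ are martingales. A play of $x$ changes them by $2\gamma\sigma Y_x$ and $2\gamma\sigma X_x$, respectively. For one state, let $\Phi=\sum_x\mathbb E_0(X_x-1)^2$ and $\Psi=\sum_x\mathbb E_0Y_x^2$ at the end, summing over its perturbed arms.

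The state is played at most $\bar N$ times. The sums $\sum_x(X_x-1)^2$ and $\sum_xY_x^2$ are submartingales. Orthogonality of increments and optional stopping therefore give
$$\Phi\le4\gamma^2\bar N\,\Psi,\qquad\Psi\le4\gamma^2\bar N\,(2+2\Phi).$$
Since $\gamma^2\bar N\le0.01$, this implies $\Phi\le64\gamma^4\bar N^2$. Using $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, we obtain
$$\mathrm{KL}(P_0,P_1)\le64\,d\,\gamma^4\bar N^2/A^2\le0.0064 .$$
By Pinsker's inequality, $P_0(\mathcal E)-P_1(\mathcal E)<0.06$, which is a contradiction. Thus
$$n>(m-1)d\bar N/200=\Omega\big(\min\{S,\sqrt{C\cdot SA}\}/\varepsilon^2\big).$$
Combining the two terms proves the theorem. ∎

## B Proofs of the Upper Bounds

### B.1 Preliminaries and good events

We analyze Algorithm 1 without the cutoff at $K$ episodes, and count regret only in the first $K$.

A projection moves $f(x)$ toward a sample mean of $U_{h+1}$. By induction, $0\le U_h\le(H-h+1)/H$. Hence $g$ and $|e|$ take values in $[0,1]$. Telescoping $U_h=g_h+e_h+r_h+p_hU_{h+1}$ gives, for every policy,
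$$U_1(s_1)-V^\pi=\langle d^\pi,g\rangle+\langle d^\pi,e\rangle . \tag{2}$$

We may draw in advance an independent sequence of successors for each pair in each round. A round records the first element of each sequence. The recorded values are therefore independent across pairs and rounds, with means $p_hU_{h+1}(x)$.

The good event consists of the following statements.

- **(E1)** Every call to Step 1 satisfies Lemma 1.
- **(E2)** Every initial source estimate has $|e_h(x)|\le\Delta_h(x)$.
- **(E3)** Every projection interval contains $p_hU_{h+1}(x)$.
- **(E4)** Every round takes at most $\iota/\tau$ episodes.
- **(E5)** Line 3 of Algorithm 2 returns whenever the alarm probability of a trial is at most $0.1$. It does not return whenever that probability is at least $0.6$.

Appendix C proves (E1). For (E2), $U_{h+1}$ is independent of the current fold at step $h$. If that fold is nonempty, it has at least $n_h^{\rm src}(x)/(2\iota)$ draws, and Hoeffding's inequality applies. If it is empty, then $\Delta_h(x)=1$.

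Hoeffding's inequality also gives (E3) and (E5). For (E4), a guide visits each pair of its block with probability at least $\tau$, by (E1).

Each individual statement fails with conditional probability $O(e^{-\iota})$. Since $N\le4\iota/u^2$ and $u\ge\eta_\ell$, the number of statements is polynomial in $S,A,H,K,\iota$. For large $c_0$, a union bound gives total failure probability at most $\delta$. We work on the good event from now on.

Projection onto an interval containing the true value cannot increase the error. So $|e_h|$ is pointwise nonincreasing during a backup, and $|e_h|\le\Delta_h$ throughout. In particular, a satisfied audit stays satisfied.

Every pair of a group has $\max_\pi d_h^\pi(x)\ge\tau$. Every audit therefore obeys
$$\tau|G|\le C,\qquad Mb\le2|G|,\qquad\tau j\le\tau b\le1,\qquad D\le SA,\qquad u\ge\eta_\ell . \tag{3}$$

### B.2 Proof of Lemma 2

Fix $\pi\in\Pi_\ell$ and $h$, and write $\eta=\eta_\ell$. Pairs with $q_h^\pi(x)$ below the smallest scale contribute at most $\eta$ to $\sum_xq_h^\pi(x)|e_h(x)|$.

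Consider a group with parameters $(\tau,b)$. When its first block was chosen, all of $G$ was uncovered. At that moment, no set $L_\tau(\pi)$ had more than $b$ uncovered pairs. Thus $|L_\tau(\pi)\cap G|\le b$.

For each dyadic $j\le b$, the $j$-th largest value of $|e_h|$ on $G$ is below $\eta/(\tau j)$. The values of ranks $j,\dots,2j-1$ therefore sum to at most $\eta/\tau$. So the $b$ largest values sum to at most $\iota\eta/\tau$.

It follows that the pairs of $G$ with $\tau\le q_h^\pi(x)<2\tau$ contribute at most $2\iota\eta$. There are at most $\iota^2$ groups per step, so
$$\langle q^\pi,|e|\rangle\le3H\iota^3\eta=3\varepsilon_\ell/400 .$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Lemma 3

Fix the current $f$, drop the index $h$, and put $E_B=\sum_{x\in B}e(x)^2$.

**Accuracy of a trial.** Draw the screening and inspection samples of all blocks in advance. Write $\hat e=e+\xi$ and $\hat e'=e+\xi'$. For a fixed vector $v$ on $B$, Hoeffding's inequality gives
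$$|v^\top\xi|\le\|v\|_2\sqrt{\iota/(2n_B)}$$
except with probability $2e^{-\iota}$, and likewise for $\xi'$.

Apply this with $v=e$ to both noise vectors, and with the coordinate vectors to $\xi$. Then apply it conditionally with $v=\xi$ to $\xi'$. We obtain
$$|\hat e^\top\hat e'-E_B|\le\sqrt{\frac{2E_B\iota}{n_B}}+\frac{\iota\sqrt b}{2n_B}\le\frac{E_B}4+\frac{3\iota\sqrt b}{n_B}\le\frac{E_B+t_Bu^2}{4}.$$
Also, each inspection estimate is within $u/4$ of the truth, except with probability $2e^{-\iota}$.

Call a trial *accurate* if all these bounds hold. This has probability at least $0.99$. In an accurate trial,
$$E_B\ge t_Bu^2\ \Longrightarrow\ B\text{ is flagged}\ \Longrightarrow\ E_B\ge t_Bu^2/5 . \tag{4}$$
The choice of $t_B$ gives, for $y\ge0$,
$$\min\Big\{1,\frac{2y}j-\frac1M\Big\}\le\Pr(t_B\le y)\le\frac{2y}j,\qquad\mathbb E\frac1{t_B}\le\frac{2\iota}j . \tag{5}$$

**An unsatisfied audit raises alarms.** Let $c_B$ count the pairs of $B$ with $|e|\ge u$, and suppose $\sum_Bc_B\ge j$. By (5), the probabilities $\Pr(t_B\le c_B)$ sum to at least $1$. By independence, some block has $t_B\le c_B$ with probability at least $1-1/\mathrm e$.

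In an accurate trial, that block is flagged by (4) and its inspection raises an alarm. If the trial exhausts its budget first, it also raises an alarm. The alarm probability is therefore at least $0.6$, and by (E5) line 3 does not return.

After line 1, $|e|\le\sqrt{2\iota/N}$ on $G$. If line 2 returns, then $|e|<u$ on $G$. So the audit is satisfied whenever Algorithm 2 returns.

**Enough repair stops the alarms.** Suppose $\alpha<u/2$. Let $E'_B$ be the part of $E_B$ that comes from pairs with $\Delta(x)>\alpha$. Then
$$\sum_BE'_B\le2\iota k_\alpha/N,\qquad E_B\le E'_B+b\alpha^2 .$$
Let $F$ be the event that $t_Bu^2\le10E'_B$ for some block. By (5),
$$\Pr(F)\le\frac{40\iota k_\alpha}{Nju^2}.$$

Consider an accurate trial outside $F$. An inspection alarm would require at least $t_B$ pairs with $|e|\ge u/2>\alpha$. This would give $E'_B\ge t_Bu^2/4$, which is impossible outside $F$.

By (4), a flagged block must satisfy $t_Bu^2\le10b\alpha^2$. The trial therefore needs at most
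$$R=\sum_B\Big(2n_B+\lceil8\iota/u^2\rceil\,\mathbf 1\{t_Bu^2\le10b\alpha^2\}\Big)$$
rounds. By (5) and $u\le1$,
$$\mathbb ER\le M\Big(2+\frac{48\iota^2\sqrt b}{ju^2}+\frac{180\,\iota b\alpha^2}{ju^4}\Big).$$
For a large absolute constant $c_1$, set
$$N^\star=c_1\iota^2\Big(1+\frac{\sqrt b+k_\alpha}{ju^2}+\frac{b\alpha^2}{ju^4}\Big).$$
When $N\ge N^\star$, we have $\Pr(F)\le0.04$. Markov's inequality also gives $\Pr(R>MN)\le0.05$. The alarm probability is then at most $0.1$, and Algorithm 2 returns by (E5).

**Counting episodes.** By (E4), the cost is $\widetilde O\big((M/\tau)\min\{N^\star,u^{-2}\}\big)$. Substitute $u=\eta/(\tau j)$, and use (3) together with $u\le1$:
$$\frac M\tau\le\frac{2SA}\eta,\qquad\frac M{\tau u^2}\le\frac{2D}{\eta^2},\qquad\frac{M\sqrt b}{\tau ju^2}\le\frac{2\tau|G|\sqrt j}{\eta^2}\le\frac{2\sqrt{CD}}{\eta^2},$$
$$\frac{Mk_\alpha}{\tau ju^2}\le\frac{2Ck_\alpha}{\eta^2},\qquad\frac{Mb\alpha^2}{\tau ju^4}\le\frac{2D\alpha^2}{\eta^4}.$$
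This proves the bound for $\alpha<u/2$. If $\alpha\ge u/2$, then $D\alpha^2/\eta^2\ge D/4$, and the bound $\widetilde O(D/\eta^2)$ from line 2 suffices. ∎

### B.4 Proof of Theorem 3

Put $\alpha=\sqrt{C(k^\star+1)/K}$ and $D^\star=\min\{C(k^\star+1),SA\}$. By maximality of $k^\star$, we have $k_\alpha\le k^\star$. Let $\ell^\star$ be the first level with $\Gamma_\ell\le D^\star$. It exists because $\Gamma_\ell<1$ at the last level.

**Unscheduled audits are harmless below $\ell^\star$.** Fix an unscheduled audit of a level $i<\ell^\star$. If $u>1$, it is satisfied trivially.

Otherwise $D>\Gamma_i>D^\star$. Since $D\le SA$, this forces $D^\star=C(k^\star+1)$. Since $D\le Cj$, it also forces $j>k^\star$. Moreover,
$$u\ge\eta_i=\sqrt{H\Gamma_i/K}>\alpha .$$
At most $k_\alpha<j$ pairs have $|e_h|\ge u$, so the audit is satisfied.

Combining this with Lemmas 2 and 3, the backward pass at any level $\ell<\ell^\star$ ends with
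$$\langle d^\pi,|e|\rangle\le\varepsilon_i/40\qquad\text{for all }i\le\ell\text{ and }\pi\in\Pi_i . \tag{6}$$

**Elimination is correct up to $\ell^\star$.** We prove two claims by induction on $\ell\le\ell^\star$:

- (a) Every policy in $\Pi_\ell$ has gap at most $\varepsilon_\ell$.
- (b) For $i<\ell$, every policy in $\Pi_i\setminus\Pi_{i+1}$ has gap above $\varepsilon_i/20$.

Both hold at $\ell=0$. Suppose they hold at some $\ell<\ell^\star$. By (b), $\Pi_\ell$ contains an optimal policy. By (b) and (6), every $\pi\in\Pi_0$ satisfies
$$\langle d^\pi,|e|\rangle\le\max\{\mathrm{gap}(\pi),\ \varepsilon_\ell/40\}.$$

Apply (2) to a greedy policy, for which $\langle d^\pi,g\rangle=0$. This gives $U_1(s_1)\le V^\star+\varepsilon_\ell/40$. Applying (2) to the optimal policy gives $U_1(s_1)\ge V^\star-\varepsilon_\ell/40$. Using (2) once more,
$$|\langle d^\pi,g\rangle-\mathrm{gap}(\pi)|\le\varepsilon_\ell/20\qquad\text{for all }\pi\in\Pi_\ell .$$

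Since $q^\pi\le d^\pi$, the optimal policy is retained, and every removed policy has gap above $\varepsilon_\ell/20$. By Lemma 1, every retained policy has gap at most
$$\Big(\frac3{10}+\frac1{400}+\frac1{20}\Big)\varepsilon_\ell<\varepsilon_{\ell+1}.$$
This completes the induction.

**Summing the regret.** Assign each episode to the level whose Step 1 or audit it serves. An episode of level $i$ plays a policy in $\Pi_i$.

The policy sets are nested. So episodes of levels $i\ge\ell^\star$, and the final episodes in line 3 of Algorithm 1, have gap at most $\varepsilon_{\ell^\star}$. Together they contribute at most
$$K\varepsilon_{\ell^\star}=\widetilde O\big(\sqrt{H^3D^\star K}\big).$$

Now fix $i<\ell^\star$. A scheduled audit has $D\le\min\{\Gamma_i,SA\}$, so $D\alpha^2/\eta_i^2\le C(k^\star+1)$. Since $C\le D^\star<\Gamma_i$, the minimum in Lemma 3 is at most
$$\sqrt{C\Gamma_i}+2D^\star\le3\sqrt{D^\star\Gamma_i}=3\eta_i\sqrt{D^\star K/H}.$$
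This holds in every backward pass, including those at levels beyond $\ell^\star$.

Level-$i$ audits are run at most $H\iota^4$ times in total. Each of their episodes has gap at most $\varepsilon_i=\widetilde O(H\eta_i)$. Their total regret is therefore
$$\widetilde O\big(H^2SA+\sqrt{H^3D^\star K}\big).$$
By Lemma 1, Step 1 adds $\widetilde O(H^3S^2A)$ at level $i$. Summing over at most $\iota$ levels proves the theorem. ∎

### B.5 Proof of Theorem 4

Since $D\le SA=\Gamma_0$, every audit with $u\le1$ is scheduled. Lemmas 2 and 3 give $\langle d^\pi,|e|\rangle\le\varepsilon/40$ for all $\pi\in\Pi_0$. Applying (2) to the greedy policy and to an optimal policy shows that the output has gap at most $\varepsilon/20$.

There are at most $H\iota^3$ audits. Sum Lemma 3 over them, using $D\le SA$ and $\eta=\varepsilon/(400H\iota^3)$. Adding the cost in Lemma 1 gives the stated bound. ∎

## C Auxiliary Proofs

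**Proof of Lemma 1.** Put $\zeta=\varepsilon_\ell/400$ and $T_0=\lceil61H^3S^2A\iota^2/\zeta\rceil$. For large $c_0$, we have $1+\log T_0\le\iota$. By Bernstein's inequality, each entry of each empirical row based on $N\le T_0$ visits satisfies
$$|\hat p-p|\le\sqrt{\frac{2p\iota}N}+\frac\iota N\le\frac p{4H}+\frac{3H\iota}N,$$
except with probability $2e^{-\iota}$. When all these bounds hold,
$$\underline p\le p\le(1+1/H)\,\underline p+8H\iota/N .$$
The first inequality gives $q^\pi\le d^\pi$.

Let $p'=\min\{p,(1+1/H)\underline p\}$ entrywise, and let $d'$ be the occupancy of $\pi$ under $p'$. Then $d'\le d^\pi$ and $d'\le3q^\pi$. Row $(h,x)$ of $p'$ loses mass at most $w_h(x)$. Hence, for every $h$,
$$\|d_h^\pi-d_h'\|_1\le\langle d',w\rangle\le3\langle q^\pi,w\rangle .$$
It follows that $\langle d^\pi,\phi\rangle\le3\langle q^\pi,\phi\rangle+3H\langle q^\pi,w\rangle$. When Step 1 stops, the last term is at most $\zeta$.

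It remains to bound the stopping time. Let $Z_t\in[0,H]$ be the sum of the current $w_h$ along episode $t$. Before stopping, its conditional mean $\bar Z_t$ exceeds $\zeta/(3H)$. Summing over the visits to each pair gives
$$\sum_{t\le T_0}Z_t\le HSA\,(1+8HS\iota^2).$$

Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_t(\bar Z_t/2-Z_t)/H\big)$ is a supermartingale. Except with probability $e^{-\iota}$,
$$\sum_{t\le T_0}\bar Z_t\le2\sum_{t\le T_0}Z_t+2H\iota\le20H^2S^2A\iota^2 .$$
Running for $T_0$ episodes would contradict $\bar Z_t>\zeta/(3H)$. So Step 1 stops earlier. ∎
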